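# Optimal time complexity of sampling from a double well in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Iyer and Slepčev showed that annealed sequential Monte Carlo (ASMC) integrates bounded functions against a double-well Gibbs measure at temperature $\eta$, with error $\delta$, in Langevin time roughly $\eta^{-4}\delta^{-2}$. We determine how small such a bound can be, for any algorithm, if it is to hold uniformly over double wells on $\mathbb T^d$ with wells of comparable mass, a given Hessian bound, and a given relaxation time inside each well at all temperatures. The answer is $d\log^2(1/\eta)/\delta^2$, up to powers of $\ell=\log(d\log(1/\eta)/\delta)$. This holds when $d$ is large, $\eta\le d^{-2}$, $\delta\le 1/200$, $\ell\le d^{1/7}$, and the Hessian bound and relaxation time are a large constant multiple of $\ell$. The lower bound allows evaluations of the energy and all its derivatives, exact Langevin trajectories, and exact samples from either well at every temperature. It is attained by ASMC with equally spaced log-temperatures, started from samples at temperature one.

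## 1. Introduction

We prove a lower bound on the cost of sampling from a low-temperature double well that applies to all algorithms, and show that ASMC nearly attains it. Section 1.1 describes the result and the idea of the construction, and Section 1.2 compares it with earlier work. Precise statements are in Section 2, and the remaining sections contain the proofs.

### 1.1. Informal statement of main results

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For an energy $U\colon\mathbb T^d\to\mathbb R$, the Gibbs measure $\pi_\epsilon\propto e^{-U/\epsilon}$ is stationary for the Langevin equation
$$dX_t=-\nabla U(X_t)\,dt+\sqrt{2\epsilon}\,dW_t. \tag{1.1}$$
If $U$ has two wells, then (1.1) may equilibrate quickly inside each of them while taking time $e^{c/\epsilon}$ to cross between them. The difficulty is to give each well its correct mass.

ASMC [HIS25, Algorithm 1] does this with $N$ particles and temperatures $1=\eta_1>\dots>\eta_M=\eta$. At level $k$, each particle follows (1.1) with $\epsilon=\eta_k$ for time $T$. If $k<M$, the particles are then resampled multinomially with weights proportional to $\pi_{\eta_{k+1}}/\pi_{\eta_k}$. For nondegenerate wells of equal depth, [HIS25] obtains error $\delta$ with time complexity $MNT$ of order roughly $\eta^{-4}\delta^{-2}$. The constants depend on $U$ and $d$ and are not explicit.

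Our results can be summarized as follows.

**Theorem 1.1.** *Let $\ell=\log(d\log(1/\eta)/\delta)$. Suppose that $d$ is large, $\eta\le d^{-2}$, $\delta\le1/200$ and $\ell\le d^{1/7}$. Let $\kappa$ be a sufficiently large constant multiple of $\ell$. Consider nondegenerate double wells of equal depth with $\|\nabla^2U\|\le\kappa$ such that, at every temperature $\epsilon\le1$, each well has mass at least $1/3$ and relaxation time at most $\kappa$. The least worst-case cost of integrating against $\pi_\eta$ with error $\delta$ lies between*
$$\frac{c}{\ell^{6}}\cdot\frac{d\log^2(1/\eta)}{\delta^2}\qquad\text{and}\qquad C\ell^{7}\cdot\frac{d\log^2(1/\eta)}{\delta^2}.$$
*Here one unit of cost buys one evaluation of $U$ and its derivatives, one unit of Langevin time, one sample from $\pi_1$, or one sample from a single well at any temperature. The upper bound is attained by ASMC started from $\pi_1$.*

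The rate has a familiar explanation. As a $d$-dimensional well cools, its mass passes through about $K=\sqrt d\log(1/\eta)$ nearly disjoint energy shells. Annealing makes an error in the relative mass of the wells at each shell, and these errors add like the steps of a random walk. One therefore uses $K/\delta^2$ particles at each of $K$ levels.

This explanation does not give a lower bound, because an algorithm need not visit the intermediate shells. The mass of a quadratic well, for example, can be read from the Hessian at its minimum. Our main task is to construct wells for which no shortcut exists.

We use most of the coordinates as a thermometer: their norm determines the temperature with relative error $O(d^{-1/2})$. The remaining $O(\ell)$ coordinates see a network of thin channels shaped like a large random expander graph, and the graph changes with the thermometer reading. Expansion gives fast mixing inside the well, and the number of vertices determines its mass. Local exploration does not reveal the size of such a graph. It gives only noisy information about the *ratio* of the sizes of consecutive graphs. We spread a change of order $\delta$ in the size over about $K$ graphs, so that each observation is a coin with bias of order $\delta/K$.

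### 1.2. Literature review

*Upper bounds for multimodal targets.* Error bounds for sequential Monte Carlo under local mixing hypotheses appear in [Sch12, PJT19, MS24, LSG24]. The low-temperature result of [HIS25] was extended to $\mathbb R^d$ in [Han25], and tempering chains were treated in [Son26a]. The best previous rate we know in this setting is $\eta^{-2}\delta^{-2}$, up to logarithms, for Langevin annealed importance sampling [AIJ+26, Son26b]. These low-temperature results do not track the dimension. Our upper bound follows the stability approach of [Sch12, LSG24] and uses the martingale decomposition of [DM04]. Its purpose here is to show that the lower bound is sharp.

*Lower bounds without local mixing or comparable masses.* Tempering can be exponentially slow when a mode has very little mass at high temperature [WSH09]. The general query lower bounds of [GLR18, HZ25, OSH+26] hide mass in a small region that is hard to find. In our examples both wells are known in advance, and samples from each are available.

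*Lower bounds for normalizing constants.* The closest results concern this problem.

- Ge, Lee and Lu [GLL20] prove that $d^{1-o(1)}/\delta^{2-o(1)}$ queries are needed for well-conditioned log-concave densities. Their bound does not grow as the temperature decreases.
- Kolmogorov [Kol18] and Guo, Liu, Yang, Yin and Zhang [GLY+26] prove lower bounds for algorithms that observe only the *energies* of exact Gibbs samples. Such algorithms cannot use the geometry of the state space. The last step of our proof, a comparison of two instances through the chain rule for relative entropy, is of the same kind as in [GLY+26].
- Le Fay, Chopin and Vihola [LCV26] give an asymptotic lower bound, quadratic in the number of levels, for a particular SMC estimator.

The role of the squared length of the annealing path is well known; see [Cro07, SBC+24]. We do not know an earlier result showing that this cost is necessary for algorithms with full local access to the energy.

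Our construction also uses two established techniques. One is exposing a random graph only as it is queried [GR02]. The other is deriving Poincaré inequalities by decomposition and transport of local means [MR02, MS14, GLR18].

**Plan of the paper.** Section 2 states the lower bound (Theorem 2.2) and the upper bound (Theorem 2.4). Section 3 constructs the hard energies and deduces Theorem 2.2 from five lemmas, which are proved in Sections 4–6. Section 7 proves Theorem 2.4.

## 2. Main results

### 2.1. Regular double wells and the cost of an algorithm

We write $\mu(f)=\int f\,d\mu$. A probability measure $\mu$ has *Poincaré constant at most $P$* if $\operatorname{Var}_\mu f\le P\mu(|\nabla f|^2)$ for all smooth $f$.

**Definition 2.1.** Let $\kappa\ge1$. A smooth function $U\colon\mathbb T^d\to\mathbb R$ is a *$\kappa$-regular double well* if the following hold.

- **(R1)** All critical points are nondegenerate. There are exactly two local minima, both at height $0$. The saddle height between them is attained at a unique critical point, which has index one.
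- **(R2)** $\|\nabla^2U\|\le\kappa$ everywhere, in operator norm.
- **(R3)** The basins of attraction $\Omega_\pm$ of the minima under the gradient flow satisfy $\pi_\epsilon(\Omega_\pm)\ge1/3$ for all $\epsilon\in(0,1]$.
- **(R4)** For all $\epsilon\in(0,1]$, both measures $\pi_\epsilon(\cdot\mid\Omega_\pm)$ have Poincaré constant at most $\kappa\epsilon$. The measure $\pi_1$ has Poincaré constant at most $\kappa$.

Conditions (R1) and (R3) give Assumptions 4.1–4.3 of [HIS25], with wells of equal depth. Condition (R4) says that the relaxation time inside each well is at most $\kappa$. In particular, the third eigenvalue of the generator is at least $1/\kappa$ at every temperature.

An *algorithm* is told the two minima, and may use randomness and unlimited computation. It learns about $U$ through the following operations, chosen adaptively.

- **(O1)** Evaluate $U$ and all its derivatives at a point.
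- **(O2)** Run (1.1) from any point, at any $\epsilon\in(0,1]$, for at most one unit of time, and observe the entire path.
- **(O3)** Draw an independent sample from $\pi_1$, or from $\pi_\epsilon(\cdot\mid\Omega_\pm)$ for any $\epsilon\in(0,1]$ and either sign.

Its *cost* is the maximum number of operations it uses. Operation (O2) corresponds to the time complexity of [HIS25], and (O3) contains the local move in their local mixing model.

### 2.2. A lower bound for all algorithms

Put
$$\ell=\log\Bigl(\frac{d\log(1/\eta)}{\delta}\Bigr),$$
and let $x_0$ denote the first coordinate on $\mathbb T^d$.

**Theorem 2.2.** *There are absolute constants $c,C_*,d_0>0$ with the following property. Suppose that*
$$d\ge d_0,\qquad 0<\eta\le d^{-2},\qquad 0<\delta\le\tfrac1{200},\qquad \ell\le d^{1/7},\qquad \kappa\ge C_*\ell. \tag{2.1}$$

*(a) Let $h$ be the indicator of $\{0<x_0<\pi\}$. If the output $I$ of an algorithm satisfies $\mathbf E(I-\pi_\eta(h))^2\le\delta^2$ for every $\kappa$-regular double well, then its cost is at least*
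$$\frac{c\,d\log^2(1/\eta)}{\ell^6\,\delta^2}. \tag{2.2}$$

*(b) Take $\delta=1/200$. The bound (2.2) also holds for any algorithm that, for every $\kappa$-regular double well, returns one point whose law is within $1/100$ of $\pi_\eta$ in total variation.*

**Remark 2.3.** This is a worst-case statement. The hard energies depend on $(d,\eta,\delta)$, and their derivatives of order three and higher are not uniformly bounded. We make no claim about a fixed $U$ as $\eta\to0$, or about the class with $\kappa$ an absolute constant. On the other hand, the hard energies in a given dimension have the same critical points, agree near those points, and have the same basins up to null sets. Giving all this information to the algorithm does not affect the theorem.

### 2.3. A matching upper bound for ASMC

The upper bound needs only a Hessian bound and the inequality
$$\pi_\epsilon(f^2)\le A\,\pi_\epsilon(|f|)^2+\kappa\epsilon\,\pi_\epsilon(|\nabla f|^2). \tag{2.3}$$
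Summing (R4) over the two basins and using (R3) gives (2.3) with $A=3$. The spectral properties used in [HIS25] also imply it. Indeed, if the third eigenvalue is at least $1/\kappa$ and the normalized second eigenfunction is bounded by $C_\psi$, then expanding $f$ in eigenfunctions gives (2.3) with $A=1+C_\psi^2$.

**Theorem 2.4.** *For each $A\ge1$ there is a constant $C=C(A)$ such that the following holds. Let $\kappa\ge1$, $0<\eta\le1/e$ and $0<\delta\le1/2$. Suppose that $U$ is smooth, $\|\nabla^2U\|\le\kappa$, and (2.3) holds for all $\epsilon\in[\eta,1]$. Set $p=\lceil C\log(\kappa d\log(1/\eta)/\delta)\rceil$ and*
$$M=1+\bigl\lceil20\kappa p\sqrt{d+p}\,\log(1/\eta)\bigr\rceil,\qquad N=\Bigl\lceil\frac{CpM}{\delta^2}\Bigr\rceil,\qquad T=C\kappa p,\qquad \eta_k=\eta^{\frac{k-1}{M-1}}.$$
*Run ASMC from $N$ independent samples of $\pi_1$. For every bounded $h$, the final particles satisfy*
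$$\mathbf E\Bigl(\frac1N\sum_{i=1}^Nh(x^i)-\pi_\eta(h)\Bigr)^2\le\delta^2\|h\|_{\rm osc}^2,$$
*where $\|h\|_{\rm osc}=\sup h-\inf h$.*

**Time complexity.** The cost in Theorem 2.4 is
$$O(MNT)=O\bigl(\kappa^3p^4(d+p)\log^2(1/\eta)\,\delta^{-2}\bigr).$$
As in [HIS25], this counts Langevin time and does not include discretization. Under (2.1) with $\kappa=C_*\ell$, it is $O(\ell^7d\log^2(1/\eta)\delta^{-2})$. Together with Theorem 2.2 this gives Theorem 1.1. A uniformly chosen final particle has law within $\delta$ of $\pi_\eta$, so part (b) of Theorem 2.2 is also sharp up to powers of $\ell$.

Allowing a larger polynomial in the dimension cannot improve the other two exponents.

**Corollary 2.5.** *Suppose that, for all $d,\kappa\geq1$, $\eta\le1/e$ and $\delta\le1/2$, the task in Theorem 2.2(a) can be performed at cost at most $C(\kappa d)^{a_0}\log^{a_1}(1/\eta)\,\delta^{-a_2}$. Then $a_1\ge2$ and $a_2\ge2$.*

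*Proof.* Take $\kappa=C_*d^{1/7}$ and let $d\to\infty$. For $a_1$, apply Theorem 2.2 with $\delta=1/200$ and $\log(1/\eta)=\exp(d^{1/8})$. For $a_2$, apply it with $\eta=d^{-2}$ and $\delta=\exp(-d^{1/8})$. ∎

## 3. The lower bound (Theorem 2.2)

### 3.1. Notation and conventions

In Sections 3–6 we assume (2.1). The letters $c,C$ denote positive absolute constants that may change from line to line. Put
$$m=\lceil C_0\ell\rceil,\qquad n=d-1-m,\qquad \theta=\frac{m^2}{\sqrt n},\qquad K=\Bigl\lfloor\frac1{2\theta}\log\frac1{n\eta}\Bigr\rfloor-1,$$
and let $j_0$ be the least integer with $2^{j_0}\ge e^{5\ell}$. We first choose $C_0$ large and then $d_0$ large. Thus $m$ is as large as we wish, and
$$m^7\le Cn,\qquad K\ge2j_0,\qquad \frac{c\sqrt d\log(1/\eta)}{m^2}\le K\le\delta e^\ell. \tag{3.1}$$

Write $x=(x_0,z,y)\in\mathbb T\times\mathbb T^n\times\mathbb T^m$, and identify $\mathbb T$ with $(-\pi,\pi]$. Fix a smooth even function $q$ on $\mathbb T$ with $q(t)=t^2/2$ on $[-1,1]$, $q'>0$ on $(0,\pi)$, and $q''(\pi)<0$. Note that
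$$(q')^2+(q''')^2\le Cq,\qquad q''\ge1-Cq. \tag{3.2}$$
In any dimension, write $H(u)=\sum_iq(u_i)$. The function $r=r(z)=\sqrt{2H(z)}$ is $C$-Lipschitz, and equals $|z|$ when $r\le1$. Our energies are perturbations of
$$U_0(x)=V(x_0)+H(z)+H(y),\qquad V(t)=(\cos t-\tfrac12)^2.$$
The function $V$ has minima at $\pm\pi/3$ and nondegenerate maxima $V(0)=1/4$ and $V(\pi)=9/4$.

Finally, fix a smooth, nonincreasing, log-concave function $\varphi$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. One example is the convolution of $\mathbf 1_{(-\infty,5/2]}$ with a smooth log-concave density supported in $[-1/2,1/2]$.

### 3.2. The random graphs

There are two scenarios, $b=0$ and $b=1$. Let $\Delta=\lceil50\delta\,2^{j_0}/(K-j_0)\rceil$. Take disjoint *blocks* of vertices $B_0,\dots,B_{2K+1}$ with
$$|B_k|=|B_{2K+1-k}|=2^{\min(k,j_0)}+b\,\Delta\,(k-j_0)_+,\qquad 0\le k\le K. \tag{3.3}$$
By (3.1),
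$$50\delta\le2^{-j_0}\Delta(K-j_0)\le100\delta. \tag{3.4}$$
Consecutive blocks differ in size by a factor of at most $2$, and there are at most $e^{7\ell}$ vertices in total.

For $0\le k\le2K$, *layer $k$* has vertex set $S_k=B_k\cup B_{k+1}$. Choose independent uniform permutations $\sigma_{k,1},\dots,\sigma_{k,m}$ of $S_k$. The layer has an edge from $i$ to $\sigma_{k,t}(i)$ for every $i\in S_k$ and $t\le m$. It also has a *root edge* joining a fixed vertex $o_k\in B_k$ to an additional vertex $*$.

Give each vertex $i\ne*$ an independent uniform position $v_i$ on the unit sphere of $\mathbb R^m$, and put $v_*=0$. Let $\mathcal E$ be the event that
$$|v_i\cdot v_j|\le\tfrac1{100}\quad\text{for all }i\ne j, \tag{3.5}$$
and that, for every $k$ and every $F\colon S_k\to\mathbb R$ with average $\bar F_k$,
$$\sum_{i\in S_k}(F(i)-\bar F_k)^2\le\frac1m\sum_{t=1}^m\sum_{i\in S_k}\bigl(F(i)-F(\sigma_{k,t}(i))\bigr)^2. \tag{3.6}$$

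**Lemma 3.1.** *In both scenarios, $\mathbf P(\mathcal E)\ge1-e^{-\ell}$.*

### 3.3. The energy

Let $\gamma$ be the standard Gaussian density on $\mathbb R^m$. Let $\omega$ be the probability density proportional to $\gamma(u)\varphi(|u|/\sqrt m)^m$. Then $\omega\le2\gamma$, and $\omega$ is supported in $\{|u|\le3\sqrt m\}$.

Set $a=30\sqrt m$. We spread one unit of mass along an edge by
$$\omega_{ij}(Y)=\int_0^1\omega\bigl(Y-a(1-t)v_i-atv_j\bigr)\,dt,$$
and represent layer $k$ by
$$\rho_k=\omega_{*,o_k}+\frac1m\sum_{t=1}^m\sum_{i\in S_k}\omega_{i,\sigma_{k,t}(i)}.$$

The layers are switched on in turn by the weights $w_k(s)=\varphi(4|s-k|)^m$. These equal $1$ for $|s-k|\le1/2$ and vanish for $|s-k|\ge3/4$. Define
$$p_s=\gamma+\sum_kw_k(s)\rho_k,\qquad Z_b(s)=\int p_s=1+\sum_kw_k(s)(1+|S_k|).$$
The total mass $Z_b$ depends on the scenario but is not random. By (3.3) and (3.4),
$$1\le\frac{Z_1(s)}{Z_0(s)}\le\frac32,\qquad \frac{Z_1(K)}{Z_0(K)}\ge1+49\delta. \tag{3.7}$$
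In *both* scenarios we normalize by $Z_0$, and put
$$G(s,Y)=\log\frac{p_s(Y)}{\gamma(Y)Z_0(s)}.$$

The thermometer reading $s$ and the associated temperature $\tau$ are
$$s=s(z)=K+\frac1{2\theta}\log\frac{n\eta}{r^2},\qquad \tau=\tau(s)=\eta\exp\Bigl(-2\theta(s-K)\bigl(1-\varphi(|s-K|)\bigr)\Bigr).$$
They satisfy
$$\tau=(1+O(\theta))\frac{r^2}{n},\qquad |\tau'|+|\tau''|\le C\theta\tau,\qquad \tau=\eta\ \text{ if }|s-K|\le2. \tag{3.8}$$

Fix a smooth $\chi\colon\mathbb T\to[0,1]$ that equals $1$ on $[\pi/6,\pi/2]$ and is supported in $[\pi/12,3\pi/4]$. The hard energy is
$$U=U_0+\Phi,\qquad \Phi(x)=-\chi(x_0)\,\tau\,G\bigl(s,y/\sqrt\tau\bigr). \tag{3.9}$$
The function $G$ vanishes unless $-3/4<s<2K+3/4$. Hence $\Phi$ is supported where $z$ lies in a compact subset of $\{0<r<1\}$. It varies with $y$ only where $|y|\le33\sqrt{m\tau}<1$. Thus $U$ is smooth on the torus.

**Lemma 3.2.** *The energy $U$ satisfies (R1) and $\|\nabla^2U\|\le Cm$. Up to null sets, its basins are $\Omega_\pm=\{0<\pm x_0<\pi\}$. Moreover, with $\alpha=C/(m\sqrt n)$,*
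$$|\Phi|\le\frac{Cm}{n},\qquad |\nabla\Phi|\le C\sqrt{\frac mn}\,r,\qquad |\partial_{x_0}\Phi|\le\alpha|V'(x_0)|,\qquad |\nabla_z\Phi|\le\alpha|\nabla H(z)|. \tag{3.10}$$

**Lemma 3.3.** *On $\mathcal E$, the energy $U$ satisfies (R3), and satisfies (R4) with $\kappa=Cm$. Furthermore, $\pi_\eta(\Omega_+)\le\frac12+\delta$ if $b=0$, and $\pi_\eta(\Omega_+)\ge\frac12+9\delta$ if $b=1$.*

### 3.4. Proof of Theorem 2.2

We reduce the operations (O1)–(O3) to local exploration of the graphs. To *discover* a vertex means to learn its position and the index of its block. No other label is revealed. Initially the vertices $o_k$ are discovered. A *graph procedure* can make two kinds of queries.

- **(Q1)** Given a discovered vertex $i\in S_k$, an index $t$ and a sign, discover $\sigma_{k,t}^{\pm1}(i)$.
- **(Q2)** Given $s$, draw a random component of $p_s$. The answer is "background" with probability $1/Z_b(s)$. For each $k$, it is "root edge $k$" with probability $w_k(s)/Z_b(s)$. For each $k$ and $i\in S_k$, with probability $w_k(s)/Z_b(s)$ the index $k$ is returned and $i$ is discovered.

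**Lemma 3.4.** *There is an absolute constant $C_1$ with the following property. For every algorithm of cost $Q\le e^{2\ell}/(C_1m^2)$, there is a graph procedure, not depending on $b$, that makes at most $C_1m^2Q$ queries. In each scenario, its output law is within $1/400$ in total variation of the output law of the algorithm run on the random energy (3.9) conditioned on $\mathcal E$.*

**Lemma 3.5.** *If a graph procedure makes at most $Q'\le e^{2\ell}$ queries, then its output laws in the two scenarios have total variation distance at most $C\delta\sqrt{Q'}/K+Ce^{-\ell}$.*

We defer the proofs of these five lemmas and complete the argument.

*Proof of Theorem 2.2.* By Lemmas 3.2 and 3.3, on $\mathcal E$ the energy $U$ is $C_*\ell$-regular in both scenarios. Suppose that an algorithm has cost $Q\le c_1K^2/(m^2\delta^2)$, where $c_1$ is a small absolute constant. By (3.1), Lemmas 3.4 and 3.5 apply. They show that its output laws in the two scenarios, conditioned on $\mathcal E$, are within $1/100$.

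In case (a), Lemma 3.3 and Chebyshev's inequality show that the event $\{I>\frac12+5\delta\}$ has probability at most $1/16$ when $b=0$ and at least $15/16$ when $b=1$. In case (b), the probabilities that the output belongs to $\Omega_+$ differ by at least $8\delta-2/100=2/100$. Both conclusions are impossible.

Hence $Q>c_1K^2/(m^2\delta^2)$, and (3.1) gives (2.2). ∎

## 4. Geometry of the construction (Lemmas 3.1 and 3.2)

*Proof of Lemma 3.1.* For a fixed unit vector $e$ and a uniform unit vector $v$, the standard spherical cap bound is
$$\mathbf P(v\cdot e\ge t)\le e^{-mt^2/2}. \tag{4.1}$$
Thus (3.5) fails with probability at most $2e^{14\ell-m/20000}$.

For (3.6) we use the matrix Hoeffding inequality [Tro12, Theorem 1.3]. If $X_1,\dots,X_m$ are independent, centered, symmetric $D\times D$ matrices of norm at most one, then
$$\mathbf P\Bigl(\lambda_{\max}\Bigl(\sum_t X_t\Bigr)\ge u\Bigr)\le De^{-u^2/(8m)}.$$
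Let $X_t$ be the symmetrized permutation matrix of $\sigma_{k,t}$, minus the projection onto constants. For $F$ of mean zero, the right side of (3.6) is $2|F|^2-\frac2m\sum_t\langle F,X_tF\rangle$. Taking $u=m/2$ and summing over $k$, we find that (3.6) fails with probability at most $2e^{7\ell-m/32}$. The lemma follows for large $C_0$. ∎

*Proof of Lemma 3.2.*

*Step 1: Derivatives of $G$.* We claim that
$$|G|\le Cm,\qquad \|\partial_s^i\nabla_Y^jG\|\le Cm^{i+j/2}\quad(1\le i+j\le2). \tag{4.2}$$
The function $p_s-\gamma$ is supported in $\{|Y|\le33\sqrt m\}$. It is a positive combination, with total coefficient at most $e^m$, of functions of the form
$$\gamma(Y-Y_0)\,u^m,\qquad u=\varphi(4|s-k|)\,\varphi(|Y-Y_0|/\sqrt m).$$
For $i+j\le2$, the derivative $\partial_s^i\nabla_Y^j$ of such a function has norm at most $Cm^{i+j/2}\gamma(Y-Y_0)u^{m-2}$.

For every $t\in(0,1)$ we have $u^{m-2}\le t^{-2}u^m+t^{m-2}$. Therefore
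$$\|\partial_s^i\nabla_Y^j(p_s-\gamma)\|\le Cm^{i+j/2}\bigl(t^{-2}p_s+e^mt^{m-2}\bigr).$$
On $\{|Y|\le34\sqrt m\}$ we have $\gamma\ge e^{-Cm}$ and $\|\nabla^j\gamma\|\le Cm^{j/2}\gamma$. Choose the absolute constant $t$ so small that $e^mt^{m-2}\le\gamma$ on this ball. There we obtain
$$\|\partial_s^i\nabla_Y^jp_s\|\le Cm^{i+j/2}p_s,\qquad 1\le p_s/\gamma\le e^{Cm}.$$
The same argument gives $|\partial_s^iZ_0|\le Cm^iZ_0$ and $1\le Z_0\le e^m$. Since $G=-\log Z_0$ for $|Y|>33\sqrt m$, this proves (4.2).

*Step 2: Derivatives of $\Phi$.* Let $\Psi(s,y)=\tau G(s,y/\sqrt\tau)$. We use (3.8), (4.2), and the fact that $\nabla_YG$ vanishes for $|Y|>33\sqrt m$. They give
$$|\Psi|+|\partial_s\Psi|\le Cm\tau,\qquad |\partial_s^2\Psi|\le Cm^2\tau,$$
$$|\nabla_y\Psi|\le C\sqrt{m\tau},\qquad |\partial_s\nabla_y\Psi|\le Cm^{3/2}\sqrt\tau,\qquad \|\nabla_y^2\Psi\|\le Cm.$$
On the support of $\Phi$ we have $r=|z|$ and $\tau\le2/n$. Hence
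$$|\nabla s|=\frac1{\theta r}\le\frac{C}{m^2\sqrt\tau},\qquad \|\nabla^2s\|=\frac1{\theta r^2}\le\frac{C}{m^2\sqrt n\,\tau}.$$
The chain rule gives $\|\nabla^2\Phi\|\le Cm$ and
$$|\nabla_z\Phi|\le \frac{Cm\tau}{\theta r}\le \frac{Cr}{m\sqrt n}.$$
Also $|\chi'|\le C|V'|$ and $m/n\le1/(m\sqrt n)$. These estimates imply (3.10).

*Step 3: Critical points and basins.* Since $\alpha<1$, the equation $\nabla_zU=0$ forces $\nabla H(z)=0$. Then $z=0$ or $r>1$, so $\Phi$ vanishes near the point in question. Thus $U$ and $U_0$ have the same critical points and agree near them. In particular, the critical points are nondegenerate and the only local minima are $(\pm\pi/3,0,0)$.

Near the hypersurfaces $x_0=0$ and $x_0=\pi$ we have $U=U_0$. Every path between the minima therefore reaches height at least $1/4$, and the segment with $z=y=0$ reaches exactly this height. As $q(\pi)>1/2$, the origin is the only critical point at height $1/4$, and it has index one.

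The two hypersurfaces are invariant under the gradient flow. The stable manifolds of critical points other than the minima are null sets. This identifies the basins. ∎

## 5. Local mixing and the mass in each well (Lemma 3.3)

We use three standard facts about Poincaré constants [BGL14]. They tensorize. They change by a factor of at most $e^{\operatorname{osc}g}$ when a density is multiplied by $e^g$. They are at most one for a standard Gaussian multiplied by a log-concave function.

We also need a one-dimensional estimate. Suppose that $g'(t)\ge c\min(t,L-t)$ on $[0,L]$. Then $g(t')-g(t)\ge c(t'-t)^2$ for $t\le t'$, and so
$$\Bigl(\int_t^Le^{-g/\epsilon}\Bigr)\Bigl(\int_0^te^{g/\epsilon}\Bigr)\le C\epsilon.$$
By Muckenhoupt's theorem [Muc72], four times the supremum of the left side is an admissible constant in the weighted Hardy inequality. Thus
$$\int_0^L(f-f(0))^2e^{-g/\epsilon}\le C\epsilon\int_0^L(f')^2e^{-g/\epsilon}.$$
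Apply this on each side of the minimum. The Gibbs measures of $q$ on $\mathbb T$, and of $V$ on $(0,\pi)$ or $(-\pi,0)$, then have Poincaré constant at most $C\epsilon$.

Since $U=U_0$ on $\Omega_-$, this proves (R4) on $\Omega_-$. If $\epsilon\ge m^2/n$, then $|\Phi|/\epsilon\le C/m$. In that range (R3) and (R4), including the assertion about $\pi_1$, follow by comparison with $U_0$.

For the rest of this section, assume that $\mathcal E$ holds and that $\epsilon<m^2/n$. By (3.1), we then have $33\sqrt{m\epsilon}<1$, and any term of the form $Cne^{-c/\epsilon}$ is at most $e^{-2m}$.

### 5.1. Mixing at a fixed thermometer reading

**Lemma 5.1.** *For every $s$, the probability measure on $\mathbb T^m$ proportional to $\exp(-H(y)/\epsilon+G(s,y/\sqrt\epsilon))$ has Poincaré constant at most $Cm\epsilon$. Its normalizing constant is*
$$(1+O(e^{-m}))\,(2\pi\epsilon)^{m/2}\,\frac{Z_b(s)}{Z_0(s)}.$$

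*Proof.* Set $Y=y/\sqrt\epsilon$ and $\gamma_\epsilon(Y)=(2\pi)^{-m/2}e^{-H(y)/\epsilon}$. This function has mass $1+O(e^{-m})$ and agrees with $\gamma$ on $\{|Y|\le33\sqrt m\}$. The unnormalized density in the lemma is $(2\pi)^{m/2}/Z_0(s)$ times
$$\gamma_\epsilon+\sum_kw_k(s)\rho_k. \tag{5.1}$$
This gives the normalizing constant. It remains to show that (5.1), once normalized, has Poincaré constant at most $Cm$.

For a smooth $f$, put $F(i)=\int f(av_i+u)\,\omega(u)\,du$. The density $\omega$ has Poincaré constant at most one. Differentiating the local mean of $f$ along an edge, whose length is at most $2a$, therefore gives
$$(F(i)-F(j))^2+\int(f-F(i))^2\omega_{ij}\le Cm\int|\nabla f|^2\omega_{ij}.$$
Let $D_k=m\int|\nabla f|^2\rho_k$. Sum over the edges of layer $k$, apply (3.6), and use the root edge to compare $F(*)$ with $F(o_k)$. This yields
$$\sum_{i\in S_k}(F(i)-\bar F_k)^2+(F(*)-\bar F_k)^2+\int(f-\bar F_k)^2\rho_k\le CD_k. \tag{5.2}$$
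The normalization of $\gamma_\epsilon$ has Poincaré constant at most $C$, and $\omega\le2\gamma_\epsilon$. Hence
$$\int(f-F(*))^2\gamma_\epsilon\le C\int|\nabla f|^2\gamma_\epsilon. \tag{5.3}$$

Suppose first that $w_k(s)=1$ for some $k$. At most one other weight is nonzero, say $w_{k'}(s)$ with $k'=k\pm1$. The set $S_k\cap S_{k'}$ contains at least a third of $S_{k'}$. Summing over this set and using (5.2), we get
$$w_{k'}(s)(1+|S_{k'}|)(\bar F_k-\bar F_{k'})^2\le C\bigl(D_k+w_{k'}(s)D_{k'}\bigr).$$
Together with (5.2) and (5.3), this bounds the integral of $(f-\bar F_k)^2$ against (5.1) by $Cm$ times the integral of $|\nabla f|^2$.

If no weight equals one, then at most one weight is nonzero. It belongs to layer $0$ or $2K$, for which $|S_k|=3$. In this case (5.2) and (5.3) give the same bound for $(f-F(*))^2$. ∎

### 5.2. Concentration of the thermometer

Write $\xi=(x_0,z)\in(0,\pi)\times\mathbb T^n$ and $U_1(\xi)=V(x_0)+H(z)$. Let $\nu\propto e^{-U_1/\epsilon}$ on this set. For $j=1,2$, define the windows
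$$\mathcal W_j=\bigl\{\xi:\ |x_0-\pi/3|\le j\pi/12,\ \ |r-\sqrt{n\epsilon}|\le jm^{2/3}\sqrt\epsilon\bigr\}.$$

**Lemma 5.2.** *Under $\pi_\epsilon(\cdot\mid\Omega_+)$, the conditional law of $\xi$ given any $y$ has Poincaré constant at most $C\epsilon$ and gives $\mathcal W_1^c$ mass at most $e^{-m}$. The same is true of $\nu$.*

*Proof.* Fix $y$, and take all gradients in $\xi$. Since $V'(0)=V'(\pi)=0$, integration by parts gives $\nu(|\nabla U_1|^2g^2)=\epsilon\,\nu(\operatorname{div}(g^2\nabla U_1))$. Consequently,
$$\nu(|\nabla U_1|^2g^2)\le Cn\epsilon\,\nu(g^2)+4\epsilon^2\nu(|\nabla g|^2). \tag{5.4}$$
Given $f$, choose a constant $f_0$ such that $g=(f-f_0)e^{-\Phi/(2\epsilon)}$ has $\nu$-mean zero. Then $\nu(g^2)\le C\epsilon\,\nu(|\nabla g|^2)$. By (3.10) and (5.4),
$$\begin{aligned}\nu(|\nabla g|^2)&\le2\nu(|\nabla f|^2e^{-\Phi/\epsilon})+\frac{\alpha^2}{2\epsilon^2}\nu(|\nabla U_1|^2g^2)\\&\le2\nu(|\nabla f|^2e^{-\Phi/\epsilon})+C\alpha^2n\,\nu(|\nabla g|^2).\end{aligned}$$
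As $\alpha^2n\le C/m^2$, the last term can be absorbed. We obtain
$$\nu\bigl((f-f_0)^2e^{-\Phi/\epsilon}\bigr)\le C\epsilon\,\nu\bigl(|\nabla f|^2e^{-\Phi/\epsilon}\bigr),$$
which is the Poincaré inequality.

Given $(z,y)$, the energy in $x_0$ differs from $V$ by a constant plus $O(m/n)$. Thus the event $|x_0-\pi/3|>\pi/12$ has probability at most $Ce^{-c/\epsilon}$.

Given $(x_0,y)$, the energy in $z$ is a function of $H(z)$ whose derivative lies in $[1-\alpha,1+\alpha]$. By monotonicity of likelihood ratios, the law of $r$ lies stochastically between its laws under the product measures proportional to $e^{-(1\pm\alpha)H(z)/\epsilon}$. Up to an error $Cne^{-c/\epsilon}$ in total variation, these are the laws of the norms of Gaussian vectors with covariance $\epsilon(1\pm\alpha)^{-1}I_n$. Since $\alpha\sqrt n\le C/m$, Gaussian concentration gives
$$\mathbf P\bigl(|r-\sqrt{n\epsilon}|>m^{2/3}\sqrt\epsilon\bigr)\le Ce^{-cm^{4/3}}+Cne^{-c/\epsilon}.$$
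This proves the bound on $\mathcal W_1^c$. The same proof with $\Phi=0$ applies to $\nu$. ∎

### 5.3. Proof of Lemma 3.3

*Step 1: Freezing the thermometer.* Put $s_\epsilon=K+(2\theta)^{-1}\log(\eta/\epsilon)$. On $\mathcal W_2$ we have $\chi=1$, $|s-s_\epsilon|\le Cm^{-4/3}$ and $\tau=(1+O(\theta))\epsilon$. Since $\theta m\le Cm^{-1/2}$, the bounds (4.2) give
$$\Bigl|\frac{\Phi(x)}{\epsilon}+G\bigl(s_\epsilon,y/\sqrt\epsilon\bigr)\Bigr|\le Cm^{-1/3}\qquad\text{on }\mathcal W_2\times\mathbb T^m. \tag{5.5}$$
When $\epsilon=\eta$, the left side is exactly zero. Indeed, $|s-K|\le1/4$ on the window, so $\tau=\eta$ and $G(s,\cdot)=G(K,\cdot)$.

*Step 2: The Poincaré inequality.* Let $\mu=\pi_\epsilon(\cdot\mid\Omega_+)$. Let $\tilde\mu$ be the product of $\nu$ and the measure of Lemma 5.1 at $s=s_\epsilon$. It has Poincaré constant at most $Cm\epsilon$. By (5.5), the ratio $d\mu/d\tilde\mu$ varies by a factor of at most two on $\mathcal W_2\times\mathbb T^m$.

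Choose a Lipschitz function $\zeta(\xi)\in[0,1]$ that equals one on $\mathcal W_1$, vanishes outside $\mathcal W_2$, and satisfies $|\nabla\zeta|^2\le C/(m^{4/3}\epsilon)$. Given $f$, subtract a constant so that $\tilde\mu(\zeta f)=0$. Then
$$\mu(\zeta^2f^2)\le Cm\epsilon\,\mu(|\nabla(\zeta f)|^2)\le Cm\epsilon\,\mu(|\nabla f|^2)+Cm^{-1/3}\mu(f^2).$$
Next split $f$ into its conditional mean given $y$ and the remainder. Lemma 5.2 gives
$$\mu(f^2\mathbf 1_{\mathcal W_1^c})\le C\epsilon\,\mu(|\nabla f|^2)+2e^{-m}\mu(f^2).$$
Adding these inequalities and absorbing the multiples of $\mu(f^2)$ proves (R4) on $\Omega_+$.

*Step 3: The masses.* By Lemma 5.2, restricting $\int_{\Omega_+}e^{-U/\epsilon}$ or $\int e^{-U_1/\epsilon}$ to $\xi\in\mathcal W_1$ changes it by a factor $1+O(e^{-m})$. Using (5.5), Lemma 5.1 and the evenness of $V$, we find
$$\frac{\pi_\epsilon(\Omega_+)}{\pi_\epsilon(\Omega_-)}=(1+O(m^{-1/3}))\frac{Z_b(s_\epsilon)}{Z_0(s_\epsilon)},\qquad \frac{\pi_\eta(\Omega_+)}{\pi_\eta(\Omega_-)}=(1+O(e^{-m}))\frac{Z_b(K)}{Z_0(K)}.$$
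The first identity and (3.7) give (R3).

A mass ratio of $1+u$ corresponds to $\pi_\eta(\Omega_+)=\frac12+u/(4+2u)$. For $49\delta\le u\le1/2$, this is at least $\frac12+9.8\delta$. The error $O(e^{-m})$ is less than $\delta/2$, so the second identity gives the remaining assertions. ∎

## 6. Exploring the graphs (Lemmas 3.4 and 3.5)

### 6.1. Simulating an algorithm (Lemma 3.4)

The graph procedure computes $G$ and $\Phi$ using only the edges it knows. The root edges and $Z_0$ are known from the start. We show that a small amount of exploration makes these computations correct wherever they are needed.

*Step 1: Scanning a direction.* To *scan* a unit vector $e\in\mathbb R^m$, take each currently discovered vertex $i$ with $v_i\cdot e\ge1/5$, and use (Q1) to find all edges at $i$. The scan *fails* if some vertex that was undiscovered at its start satisfies $v_i\cdot e\ge1/5$.

Given the history of a graph procedure, the undiscovered positions are independent and uniform. By (4.1), each scan fails with conditional probability at most $e^{7\ell-m/50}$.

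Assume $\mathcal E$. If $J$ vertices satisfy $v_i\cdot e\ge1/5$, then summing their positions and using (3.5) gives $J^2/25\le J+J^2/100$. So $J\le33$, and a scan uses at most $132m$ queries.

Suppose that $Y$ lies in the support of $\omega_{ij}$ for a non-root edge. It is within $a/10$ of a convex combination of $av_i$ and $av_j$, in which we may assume that $i$ has coefficient at least $1/2$. Hence
$$|Y|\le1.1a,\qquad Y\cdot v_i\ge\bigl(\tfrac12-\tfrac1{100}-\tfrac1{10}\bigr)a=0.39a. \tag{6.1}$$
In particular, $v_i\cdot Y/|Y|>0.35$. After a successful scan of $e$, the functions $G(s,\cdot)$ for all $s$, and $\Phi(x_0,z,\cdot)$ for all $(x_0,z)$, are therefore known on the open cone
$$\bigl\{y\ne0:\ \bigl|y/|y|-e\bigr|<\tfrac1{10}\bigr\}. \tag{6.2}$$
By (6.1) and (3.8), non-root edges affect $\Phi$ only in a compact subset of
$$\Sigma=\bigl\{0<r\le1,\ \ 10\sqrt{m/n}\,r\le|y|\le1\bigr\}.$$
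Thus (O1) requires at most one scan.

*Step 2: Samples.* The law $\pi_\epsilon(\cdot\mid\Omega_-)$ is known. If $\epsilon\ge m^2/n$, the other samples in (O3) can be obtained by rejection from the corresponding measure for $U_0$, with acceptance probability $\frac12e^{-\Phi/\epsilon}$. This uses a bounded expected number of evaluations.

For $\epsilon<m^2/n$ and the basin $\Omega_+$, we propose from $\tilde\mu$. The factor $\nu$ is known. To sample (5.1), use (Q2) at $s_\epsilon$. If it returns a vertex, choose a uniform index $t$ and use (Q1) to obtain an edge. Then sample the selected background or edge density. This gives the background mass $1$ in place of $1+O(e^{-m})$, and is otherwise exact.

Accept the proposal with probability
$$\tfrac12\,\mathbf 1_{\mathcal W_1}(\xi)\exp\bigl(-\Phi(x)/\epsilon-G(s_\epsilon,y/\sqrt\epsilon)\bigr).$$
One scan suffices to compute this number. By (5.5) and Lemma 5.2, the expected number of proposals is bounded, and the accepted point has law within $Ce^{-m}$ of $\pi_\epsilon(\cdot\mid\Omega_+)$.

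*Step 3: Langevin paths.* Fix $\epsilon\in(0,1]$ and put $\varrho=e^{-m}$. Replace $\nabla U$ in (1.1) by the smooth field
$$\mathcal B=\nabla U_0+\vartheta\,\nabla\Phi,\qquad \vartheta=1-\varphi\Bigl(\frac{r^2}{n\varrho\epsilon}\Bigr).$$
By (3.10), $|\mathcal B-\nabla U|^2\le Cm\varrho\epsilon$. Girsanov's theorem and Pinsker's inequality show that this changes the law of the path on $[0,1]$ by at most $C\sqrt{m\varrho}$ in total variation. Let $X_t$ be the modified diffusion.

Define the smooth functions
$$R=2H(y)+\frac mnr^2+m\varrho\epsilon,\qquad \Theta=\frac{\nabla H(y)}{\sqrt R}\in\mathbb R^m.$$
On $\Sigma\cap\{\vartheta\ne0\}$ we have $\nabla H(y)=y$ and $|y|^2\le R\le1.015|y|^2$. Hence $|\Theta-y/|y||\le1/100$ there.

Let $t_0=0$, and let $t_{j+1}$ be the first time after $t_j$ at which $|\Theta(X_t)-\Theta(X_{t_j})|=1/50$. At each $t_j<1$, scan the direction of $\Theta(X_{t_j})$, unless this vector is zero. Any point of $\Sigma\cap\{\vartheta\ne0\}$ with $|\Theta-\Theta(X_{t_j})|<1/25$ lies in the resulting cone (6.2). After a successful scan, the drift is therefore known until time $t_{j+1}$, and the path can be generated exactly.

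We now count these scans. Let $\mathcal L=\epsilon\sum_i\partial_i^2-\mathcal B\cdot\nabla$ be the generator of $X$. By (3.2) and (3.10),
$$|\mathcal B_y|\le C\sqrt R,\qquad |\mathcal B_z|\le Cr,\qquad |\nabla R|^2\le CR,\qquad 4m\epsilon-CR\le\mathcal LR\le C(m\epsilon+R). \tag{6.3}$$
It follows that
$$\mathcal L\log R=\frac{\mathcal LR}{R}-\frac{\epsilon|\nabla R|^2}{R^2}\ge\frac{m\epsilon}{R}-C.$$
Gronwall's inequality gives $\mathbf ER(X_1)\le C(R(X_0)+m\epsilon)\le CR(X_0)/\varrho$. By Itô's formula and Jensen's inequality,
$$\mathbf E\int_0^1\frac{m\epsilon}{R(X_t)}\,dt\le C+\log\frac C\varrho\le Cm. \tag{6.4}$$

By (3.2) and (6.3), both $\nabla H(y)$ and $\mathcal L\nabla H(y)$ have norm at most $C\sqrt R$. Also $\nabla^2H(y)$ is an $m\times m$ matrix of bounded operator norm. The product rule and (6.3) now give
$$|\mathcal L\Theta|+\epsilon\|\nabla\Theta\|_{\rm HS}^2\le C\Bigl(1+\frac{m\epsilon}{R}\Bigr).$$
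Applying Itô's formula to $|\Theta(X_t)-\Theta(X_{t_j})|^2$, we obtain
$$\frac{\mathbf P(t_{j+1}\le1)}{2500}\le C\,\mathbf E\int_{t_j\wedge1}^{t_{j+1}\wedge1}\Bigl(1+\frac{m\epsilon}{R(X_t)}\Bigr)dt.$$
Summing over $j$ and using (6.4) bounds the expected number of scans by $Cm$. This bound is uniform in the starting point and the temperature.

*Step 4: Combining the simulations.* First run the algorithm using the rules of Steps 1–3 with the *true* functions $G$ and $\Phi$. On $\mathcal E$, this changes its output law by at most $CQe^{-m/3}$. Charge $132m$ for each scan and $2$ for each proposal. The expected total charge is at most $Cm^2Q$. For large $C_1$, the charge exceeds $Q'=C_1m^2Q$ with probability at most $1/1000$.

The graph procedure follows the same rules with the same auxiliary randomness, but uses only known edges. It stops if it would exceed $Q'$ queries or $Q'$ scans. Its definition does not involve $b$. The two runs coincide unless $\mathcal E$ fails, the charge exceeds $Q'$, or one of the procedure's scans fails.

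Including the effect of conditioning on $\mathcal E$, the total variation error is at most
$$CQe^{-m/3}+2e^{-\ell}+\tfrac1{1000}+Q'e^{7\ell-m/50}\le\tfrac1{400}.\qquad∎$$

### 6.2. The information in a graph query (Lemma 3.5)

Condition on the history of the procedure. If the answer to a query (Q1) is not already known, it is uniform among the vertices of $S_k$ that are not yet known values of the queried permutation $\sigma_{k,t}^{\pm1}$. A newly discovered vertex has an independent uniform position. Thus the conditional law of an answer to (Q1) or (Q2) depends only on the history and on the sizes of the blocks involved. There are at most three such blocks, and they are consecutive.

If these sizes agree in the two scenarios, then so do the conditional laws. Call every other query *informative*. By (3.3), all blocks involved in an informative query have at least $2^{j_0-1}$ vertices.

Modify the experiment by always answering an informative query with a new vertex having an independent uniform position. For (Q1) in layer $k$, choose its block $B_j\subset S_k$ with probability proportional to $|B_j|$. For (Q2), choose the layer $k$ and the block $B_j\subset S_k$ with probability proportional to $w_k(s)|B_j|$.

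At most $Q'+2K+1$ vertices are ever discovered. This is far fewer than the size of any block in an informative query, so the modified histories remain consistent with a graph. In an informative query (Q2), some weight equals one, so the background and root edges have probability $O(2^{-j_0})$. Each replacement therefore changes the conditional law by at most $C(Q'+K)2^{-j_0}$ in total variation. In either scenario, the law of the full history changes by at most
$$CQ'(Q'+K)2^{-j_0}\le Ce^{-\ell}.$$

It remains to compare the two modified experiments. Consider the ratio of $|B_j|$ in scenario $1$ to $|B_j|$ in scenario $0$. By (3.3) and (3.4), it lies in $[1,3/2]$ and changes by at most $2^{-j_0}\Delta\le200\delta/K$ between consecutive blocks. A factor common to all the blocks in a query cancels on normalization. The two laws of a modified informative answer thus have likelihood ratio $1+O(\delta/K)$, and relative entropy at most $C\delta^2/K^2$.

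By the chain rule, the relative entropy between the full histories is at most $CQ'\delta^2/K^2$. Pinsker's inequality completes the proof. ∎

## 7. Error estimates for ASMC (Theorem 2.4)

The notation of this section is independent of Sections 3–6, and constants may depend on $A$. Write $\pi_k=\pi_{\eta_k}$ and $r_k=\pi_{k+1}/\pi_k$. Let $P_k$ be the time-$T$ Langevin kernel at temperature $\eta_k$. Put $B=2eA$.

With only about $\sqrt d\log(1/\eta)$ levels, the ratios $r_k$ need not be bounded independently of $d$. We first show that they are bounded outside a negligible set. We then show that local mixing keeps the propagated test functions bounded in $L^p$.

### 7.1. The density ratios

**Lemma 7.1.** *For each $k<M$, there is a set $E_k$ on which $r_k\le B$, such that $\pi_k(E_k^c)\le e^{-p}$ and $\pi_{k+1}(E_k^c)\le e^{-p}$.*

*Proof.* We begin with a known sub-Gaussian bound for the gradient [Neg22, AC24]. Integrating $e^{-U(x-\epsilon v)/\epsilon}$ over $x$ and using
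$$U(x-\epsilon v)\le U(x)-\epsilon v\cdot\nabla U(x)+\kappa\epsilon^2|v|^2/2$$
gives $\pi_\epsilon(e^{v\cdot\nabla U})\le e^{\kappa\epsilon|v|^2/2}$. Averaging over $v\sim\mathcal N(0,I/(2\kappa\epsilon))$ gives $\pi_\epsilon(e^{|\nabla U|^2/(4\kappa\epsilon)})\le2^{d/2}$. By Jensen's inequality, every set $E$ of positive measure satisfies
$$\pi_\epsilon(|\nabla U|^2\mathbf 1_E)\le4\kappa\epsilon\,\pi_\epsilon(E)\Bigl(d+\log\frac1{\pi_\epsilon(E)}\Bigr). \tag{7.1}$$

Let $D=5\kappa\eta_k\sqrt{d+p}$ and $\epsilon\in[\eta_{k+1},\eta_k]$. Suppose that $e^{-p}\le\pi_\epsilon(U<u)\le1/(2A)$, and apply (2.3) to $f=\min(1,(u-U)_+/D)$. By Cauchy–Schwarz, the first term on the right is at most $\pi_\epsilon(f^2)/2$. Hence (7.1) gives
$$\pi_\epsilon(U<u-D)\le\tfrac8{25}\,\pi_\epsilon(U<u).$$
Iterating at most $p$ times, we obtain
$$\pi_\epsilon(U<u)\le\frac1{2A}\quad\Longrightarrow\quad\pi_\epsilon(U<u-pD)\le e^{-p}. \tag{7.2}$$

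Choose $u_0$ with $\pi_k(U<u_0)\le1/(2A)\le\pi_k(U\le u_0)$, and set $E_k=\{U\ge u_0-2pD\}$. The choice of $M$ ensures that $2pD(1/\eta_{k+1}-1/\eta_k)\le1$. On $E_k$, therefore,
$$\frac{\pi_\epsilon}{\pi_k}\le2A\exp\Bigl(\Bigl(\frac1\epsilon-\frac1{\eta_k}\Bigr)(u_0-U)\Bigr)\le B.$$
By (7.2), $\pi_k(U<u_0-pD)\le e^{-p}$, which also bounds $\pi_k(E_k^c)$.

Suppose that $\pi_\epsilon(U<u_0-pD)=1/(2A)$ for some $\epsilon\in[\eta_{k+1},\eta_k]$. Splitting this event along $E_k$ and using (7.2) would give $1/(2A)\le(1+B)e^{-p}$, which is false for large $p$. By continuity in $\epsilon$, it follows that $\pi_{k+1}(U<u_0-pD)<1/(2A)$. Another application of (7.2) finishes the proof. ∎

### 7.2. Stability of the Langevin step

**Lemma 7.2.** *For bounded $f$, with norms taken with respect to $\pi_k$,*
$$\|P_kf\|_p\le A\|f\|_1+e^{-2T/(\kappa p)}\|f\|_p.$$

*Proof.* By positivity and approximation we may assume that $f$ is smooth and positive. Let $f_t$ be its image under the Langevin semigroup, so that $\|f_t\|_1=\|f\|_1$. Hölder's inequality gives $\pi_k(f_t^{p/2})^2\le\|f\|_1\|f_t\|_p^{p-1}$. By (2.3),
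$$\frac d{dt}\|f_t\|_p^p=-\frac{4(p-1)}{p}\,\eta_k\,\pi_k(|\nabla f_t^{p/2}|^2)\le-\frac2\kappa\bigl(\|f_t\|_p^p-A\|f\|_1\|f_t\|_p^{p-1}\bigr).$$
Divide by $p\|f_t\|_p^{p-1}$ and integrate. ∎

### 7.3. Proof of Theorem 2.4

We first study the particle system in which $r_k$ is replaced by $g_k=\min(r_k,B)$. Let $x_k^i$ be its particles after the Langevin step at level $k$. Let $\mu_k$ be their empirical measure, and let $\mathcal F_k$ be the history up to that point. Put
$$\hat Z_k=\prod_{j<k}\mu_j(g_j),\qquad \Gamma_k(f)=\mathbf E[\hat Z_k\mu_k(f)].$$
Given $\mathcal F_k$, the particles at level $k+1$ are independent with law $f\mapsto\mu_k(g_kP_{k+1}f)/\mu_k(g_k)$. Thus $\Gamma_1=\pi_1$ and $\Gamma_{k+1}(f)=\Gamma_k(g_kP_{k+1}f)$. By induction, $\Gamma_k\le\pi_k$ as measures.

*Step 1: Propagated test functions.* Fix $t\le M$ and a function $f$ with $|f|\le1$. Define $f_t=f$ and $f_k=g_kP_{k+1}f_{k+1}$ for $k<t$. Since $g_k\le r_k$, we have $\|f_k\|_{L^1(\pi_k)}\le1$. Since $g_k^p\le B^{p-1}r_k$, Lemma 7.2 and the choice of $T$ give
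$$\|f_k\|_{L^p(\pi_k)}\le AB+\tfrac12\|f_{k+1}\|_{L^p(\pi_{k+1})}.$$
Hence $\|f_k\|_{L^p(\pi_k)}\le2AB$ for all $k\le t$.

As $\Gamma_t(f)=\pi_1(f_1)$, telescoping, Cauchy–Schwarz and Lemma 7.1 yield
$$|\pi_t(f)-\Gamma_t(f)|=\Bigl|\sum_{k<t}\pi_k\bigl((r_k-g_k)P_{k+1}f_{k+1}\bigr)\Bigr|\le2ABMe^{-p/2}\le\frac{\delta}{10B}. \tag{7.3}$$

*Step 2: Fluctuations.* We have
$$\hat Z_t\mu_t(f)-\Gamma_t(f)=\sum_{k\le t}\sum_{i\le N}\frac{\hat Z_k}{N}\Bigl(f_k(x_k^i)-\mathbf E[f_k(x_k^i)\mid\mathcal F_{k-1}]\Bigr).$$
Multiply each summand by $\mathbf 1_{\{\hat Z_k\le2\}}$, which is $\mathcal F_{k-1}$-measurable. In lexicographic order the resulting terms are martingale differences. Each has $L^p$ norm at most
$$\frac2N\bigl(2^{p-1}\Gamma_k(|f_k|^p)\bigr)^{1/p}\le\frac{8AB}{N}.$$

For $p\ge2$, martingale differences $D_j$ satisfy $\|\sum D_j\|_p^2\le(p-1)\sum\|D_j\|_p^2$ [Rio09]. The truncated sum therefore has $L^p$ norm at most $8AB\sqrt{pM/N}\le\delta/(10eB)$. By Markov's inequality, its absolute value exceeds $\delta/(10B)$ with probability at most $e^{-p}$.

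Normalize $h$ so that $\pi_\eta(h)=0$ and $\|h\|_{\rm osc}=1$. Apply the preceding bound with $f=g_t/B$ for each $t<M$, and with $f=h$ for $t=M$. All these bounds hold on an event $\mathcal G$ of probability at least $1-Me^{-p}$.

Note that $\hat Z_{t+1}=\hat Z_t\mu_t(g_t)$ and $1-e^{-p}\le\pi_t(g_t)\le1$. Using (7.3) and induction on $t$, we see that on $\mathcal G$ every $\hat Z_t$ lies in $[1/2,2]$. No summand is truncated on $\mathcal G$, and $|\mu_M(h)|\le\delta/2$ there.

*Step 3: Restoring the weights.* Couple this system with ASMC so that they agree until some particle $x_k^i$ lies outside $E_k$. If that happens on $\mathcal G$, then $2N\hat Z_k\mu_k(E_k^c)\ge1$. Since $\Gamma_k(E_k^c)\le e^{-p}$, the probability that this occurs for some $k$ is at most $2NMe^{-p}$.

The mean square error of ASMC is therefore at most
$$\frac{\delta^2}{4}+3NMe^{-p}\le\delta^2,$$
provided that the constant in the definition of $p$ is large enough. ∎
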